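\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\def\G{\mathcal{G}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\conv{\operatorname{conv}}
\def\cconv{\overline{\operatorname{conv}}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Extending Geoffrion's theorem, one multiplier at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Geoffrion's theorem identifies the best bound that Lagrangian relaxation can give for an integer program. Dey, Meunier, and Mor\'an extended it to three situations in which the underlying set of integer points need not be finite or have a rational description. We derive all three extensions from one elementary lemma about a single multiplier. The proofs quote no other result: Farkas's lemma, duality under Slater's condition, and the theory of extreme points are no longer needed. They also show that the extension concerning the plane has nothing to do with integrality.
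\end{abstract}

\keywords{Lagrangian relaxation; Geoffrion's theorem; Locally polyhedral sets}

\maketitle

\section{Introduction}

\subsection{Lagrangian relaxation and Geoffrion's theorem}
Lagrangian relaxation bounds the value of an integer program by moving some of its constraints into the objective function. Its use in discrete optimization goes back to the work of Held and Karp~\cite{HK} on the traveling salesman problem.

Given $A\in\R^{m\times n}$, $b\in\R^m$, $c\in\R^n$, and $X\subseteq\R^n$, the problem to be bounded is
\begin{equation}\label{eq:master}
\begin{array}{rl}
\text{minimize} & c\cdot x\\
\text{s.t.} & Ax\geq b\\
& x\in X\, .
\end{array}
\end{equation}
The case of interest is $X\subseteq\Z^n$, but we assume this only where stated. The {\em dual function} and the {\em Lagrangian bound} are
\[
\G(\lambda)\coloneqq\inf_{x\in X}\bigl(c\cdot x+\lambda\cdot(b-Ax)\bigr)
\qquad\text{and}\qquad
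v^L\coloneqq\sup_{\lambda\in\R_+^m}\G(\lambda)\, .
\]
We compare $v^L$ with the infimum $\bar v^\star$ of the problem
\begin{equation}\label{eq:closed}
\begin{array}{rl}
\text{minimize} & c\cdot x\\
\text{s.t.} & Ax\geq b\\
& x\in\cconv(X)\, ,
\end{array}
\end{equation}
in which $\cconv(X)$ is the closed convex hull of $X$, and with the infimum $v^\star$ of the same problem with $\conv(X)$ in place of $\cconv(X)$. An infimum over the empty set is $+\infty$.

Geoffrion's theorem~\cite{Geoffrion} says that the three values coincide when~\eqref{eq:master} is feasible and $X$ is either finite or the set of integer points of a rational polyhedron. Dey, Meunier, and Mor\'an~\cite{DMM} showed that irrational data can lead to $v^L<v^\star$ in dimension two, and to $v^L<\bar v^\star$ in dimension three. Their main results are three conditions that rule out the latter gap. This note offers:
\begin{itemize}
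\item A simpler proof of these three results, which is self-contained and rests on a single lemma.
\item An extension of the second of them to arbitrary subsets of the plane.
\end{itemize}

\subsection{Three sufficient conditions}
A {\em polytope} is the convex hull of a finite set.\footnote{Defining it as a bounded polyhedron would not bring in any duality. In a bounded polyhedron, finitely many points are the unique solution of their tight constraints, and any other point lies on a segment whose two ends have more tight constraints. By induction, the polyhedron is the convex hull of the former points.} A convex set is {\em locally polyhedral} if it meets each box in a polytope. The first statement is~\cite[Theorem~1.2]{DMM}.

\begin{theorem}\label{thm:loc}
The equality $v^L=\bar v^\star$ holds whenever $\cconv(X)$ is locally polyhedral and the infimum in~\eqref{eq:closed} is attained.
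\end{theorem}

The second one is proved in~\cite[Theorem~1.3]{DMM} under the stronger assumptions that $X\subseteq\Z^n$ and that~\eqref{eq:master} is feasible.

\begin{theorem}\label{thm:plane}
For $n\leq 2$ and an arbitrary set $X\subseteq\R^n$, the equality $v^L=\bar v^\star$ holds whenever~\eqref{eq:closed} is feasible.
\end{theorem}

The third one is~\cite[Theorem~1.4]{DMM}.

\begin{theorem}\label{thm:row}
Let $X\subseteq\Z^n$, let $m=1$, and let $A$ and $b$ be rational. The equalities $v^L=\bar v^\star=v^\star$ hold whenever $c\cdot x$ has a finite infimum over $X$.
\end{theorem}

\subsection{Comparison with earlier proofs}
The only earlier proofs we know of are those of~\cite{DMM}. For Theorem~\ref{thm:loc}, the authors describe $\cconv(X)$ by inequalities near an optimal solution, and apply Farkas's lemma to get multipliers both for $Ax\geq b$ and for the active inequalities. For the planar result, they show with a theorem of Klee on extreme points that $\cconv(X)$ is locally polyhedral when $X\subseteq\Z^2$, and then combine Theorem~\ref{thm:loc} with strong duality under Slater's condition in a case analysis. Theorem~\ref{thm:row} takes another case analysis, based on Slater's condition and on properties of relative interiors.

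We replace these tools by one observation (Lemma~\ref{lem:least}): {\em the least multiplier that works for the points violating a constraint works for all points}. It then remains to see that some multiplier is large enough for the violating points, and each theorem supplies its own reason. In Theorem~\ref{thm:loc}, only finitely many points matter; in Theorem~\ref{thm:plane}, level sets are lines; in Theorem~\ref{thm:row}, a violated constraint is violated by at least $1$.

Several ingredients are borrowed. The box around an optimal solution and the remark on violations of size at least $1$ come from~\cite{DMM}. The operation $S\mapsto S^g$ used below is the basic step of the double description method~\cite{MRTT}. For finite $S$, Lemma~\ref{lem:least} amounts to one Fourier--Motzkin elimination of a multiplier, and no novelty is claimed for that step; see~\cite{BMR,Voorneveld} for other duality theorems obtained by elimination. Finding multipliers one after the other is also the scheme of Kneser's proof of the minimax theorem~\cite{Kneser} and of Bartl's proof of Farkas's lemma~\cite{Bartl}. What this note adds is that the single step, stated for arbitrary sets, suffices for all three theorems.

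\section{Proofs}

\subsection{Preliminary results}
Write the rows of $Ax\geq b$ as $g_1(x)\geq0,\dots,g_m(x)\geq0$, where $g_i(x)\coloneqq(Ax-b)_i$. We first recall weak duality.

\begin{proposition}\label{prop:weak}
For all data, $v^L\leq\bar v^\star\leq v^\star$.
\end{proposition}

\begin{proof}
Let $\lambda\in\R^m_+$. The inequality $\G(\lambda)\leq c\cdot x-\sum_i\lambda_ig_i(x)$ holds on $X$, hence on $\cconv(X)$, and it gives $\G(\lambda)\leq c\cdot x$ when $x$ is feasible for~\eqref{eq:closed}. The inclusion $\conv(X)\subseteq\cconv(X)$ gives $\bar v^\star\leq v^\star$.
\end{proof}

For a set $S\subseteq\R^n$ and an affine function $g$, let $S^g$ consist of the points of $S$ where $g\geq0$ and, for every pair $u,y\in S$ with $g(u)<0\leq g(y)$, of the point of the segment $[u,y]$ where $g$ vanishes. Thus
\begin{equation}\label{eq:cut}
S^g\subseteq\conv(S)\cap\{g\geq0\}\, ,
\end{equation}
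and $S^g$ is finite if $S$ is.

\begin{lemma}\label{lem:least}
Let $f$ be an affine function that is nonnegative on $S^g$. If some $\lambda\in\R_+$ makes $f-\lambda g$ nonnegative on $S\cap\{g<0\}$, then the least such $\lambda$ makes it nonnegative on all of $S$.
\end{lemma}

\begin{proof}
These numbers form a closed subset of $\R_+$, so there is a least one, $\lambda$. Suppose that $f-\lambda g$ is negative at some $y\in S$. Then $g(y)\geq0$, so $f(y)\geq0$, and so $\lambda>0$. For $\mu\geq 0$ slightly smaller than $\lambda$, the function $f-\mu g$ is still negative at $y$. By minimality of $\lambda$, it is also negative at some $u\in S$ with $g(u)<0$, and hence on the whole segment $[u,y]$. So $f$ is negative at the point of this segment where $g$ vanishes. That point is in $S^g$, a contradiction.
\end{proof}

When $S$ is finite, every sufficiently large $\lambda$ makes $f-\lambda g$ nonnegative on $S\cap\{g<0\}$, so that this hypothesis of the lemma is automatic.

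\subsection{Proof of Theorem~\ref{thm:loc}}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
Take an optimal solution $x^\star$ of~\eqref{eq:closed}, a box $Q$ that is a neighborhood of $x^\star$, and a finite set $S_0$ with $\conv(S_0)=Q\cap\cconv(X)$. Define finite sets $S_i\coloneqq(S_{i-1})^{g_i}$ for $i=1,\dots,m$. By~\eqref{eq:cut}, the points of $S_m$ are feasible for~\eqref{eq:closed}, so $f(x)\coloneqq c\cdot x-\bar v^\star$ is nonnegative on $S_m$. Lemma~\ref{lem:least} gives $\lambda_m\geq0$ such that $f-\lambda_mg_m$ is nonnegative on $S_{m-1}$. Applying the lemma to this new function, and so on, we get $\lambda\in\R_+^m$ such that
\[
L\coloneqq f-\lambda_mg_m-\dots-\lambda_1g_1
\]
is nonnegative on $S_0$, and therefore on $Q\cap\cconv(X)$.

We have $L(x^\star)\leq f(x^\star)=0$. If $L$ were negative at some $x\in X$, it would be negative at $(1-t)x^\star+tx$ for all $t\in(0,1]$, although this point lies in $Q\cap\cconv(X)$ for small $t$. Hence $L\geq0$ on $X$, that is, $\G(\lambda)\geq\bar v^\star$. Proposition~\ref{prop:weak} completes the proof.
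\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}}
In the plane, a strict inequality can take the place of finiteness.

\begin{lemma}\label{lem:plane}
Let $n\leq2$, let $C\subseteq\R^n$ be closed and convex, and let $f,g$ be affine functions. If $C\cap\{g\geq0\}$ is non-empty and $f$ is positive on it, then $f-\lambda g$ is nonnegative on $C$ for some $\lambda\in\R_+$.
\end{lemma}

\begin{proof}
Fix $y\in C\cap\{g\geq0\}$. Since $f(y)>0$, the set $I\coloneqq C\cap\{f=0\}$ is a closed interval of a line, possibly empty or unbounded. The function $g$ is negative on $I$. An affine function that is bounded above on a non-empty closed interval attains its supremum there, so $g\leq-\delta$ on $I$ for some $\delta>0$. Set $h\coloneqq f-\frac{f(y)}{\delta}\,g$. Then
\[
h(z)\geq f(y)\geq h(y)\qquad\text{for all }z\in I\, .
\]

By~\eqref{eq:cut} and Lemma~\ref{lem:least}, it is enough to check that $h(u)\geq0$ for every $u\in C$ with $g(u)<0$. This is clear if $f(u)\geq0$. Otherwise, some $z\in I$ lies strictly between $y$ and $u$. As $h$ is affine and $h(z)\geq h(y)$, we get $h(u)\geq h(z)>0$.
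\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
By feasibility and Proposition~\ref{prop:weak}, we may assume that $\bar v^\star$ is finite. The sets $C_0\coloneqq\cconv(X)$ and $C_i\coloneqq C_{i-1}\cap\{g_i\geq0\}$ are non-empty, closed, and convex, and $f(x)\coloneqq c\cdot x-\bar v^\star$ is nonnegative on $C_m$. Let $\varepsilon>0$. Lemma~\ref{lem:plane} gives $\lambda_m\geq0$ such that $f+\varepsilon-\lambda_mg_m$ is nonnegative on $C_{m-1}$. Continuing in this way, and adding $\varepsilon$ before each step, we get $\lambda\in\R_+^m$ such that $f+m\varepsilon-\sum_i\lambda_ig_i$ is nonnegative on $C_0$. Hence $v^L\geq\bar v^\star-m\varepsilon$. Let $\varepsilon$ tend to $0$ and use Proposition~\ref{prop:weak}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:row}}

\begin{proof}[Proof of Theorem~\ref{thm:row}]
After multiplying the constraint by a positive integer, $g\coloneqq g_1$ takes integer values on $X$. Let $t\leq v^\star$ be a real number. By~\eqref{eq:cut}, $f(x)\coloneqq c\cdot x-t$ is nonnegative on $X^g$. Choose $M\geq0$ with $f\geq-M$ on $X$. On $X\cap\{g<0\}$ we have $g\leq-1$, and so $f-Mg\geq0$. Lemma~\ref{lem:least} now gives $v^L\geq t$. As $t$ was arbitrary, $v^L\geq v^\star$, and Proposition~\ref{prop:weak} gives the equalities.
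\end{proof}

\section{Concluding remarks}

The proof of Theorem~\ref{thm:loc} produces an optimal multiplier, as does the one in~\cite{DMM}. So does the proof of Theorem~\ref{thm:row} when $v^\star$ is finite (take $t=v^\star$). In the generality of Theorem~\ref{thm:plane} there may be none, which accounts for the $\varepsilon$ in its proof.

\begin{example}
Let $X$ be the closed unit disk, and minimize $x_1$ subject to $x_2\geq1$. The disk is not locally polyhedral, and the only feasible point, $(0,1)$, lies on its boundary, so Slater's condition fails as well. Here $\bar v^\star=0$ and $\G(\lambda)=\lambda-\sqrt{1+\lambda^2}$. Thus $v^L=\bar v^\star$, while $\G(\lambda)<\bar v^\star$ for every $\lambda$. \hfill$\diamond$
\end{example}

The most natural extensions of the three theorems are false. Theorem~\ref{thm:plane} fails for $n=3$ by~\cite[Example~1.2]{DMM}. Answering two questions from~\cite{DMM}, Pelleriti, Plato, Zimmer, and Pokutta~\cite[Section~3.3 and Appendix~E]{PPZP} gave examples in $\Z^4$ showing that Theorem~\ref{thm:loc} fails when the infimum is finite but not attained, and that Theorem~\ref{thm:row} fails with two rational rows. The proofs above show where each of these assumptions enters. Attainment is what carries the inequality $L\geq0$ from a box to all of $X$. With two rows, Lemma~\ref{lem:least} would have to be applied to $X^{g_1}$, whose points need not be integral and may violate the second row by arbitrarily small amounts.

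\end{document}
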